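# Extrapolating individualized treatment regimes to longer records: a sharp threshold for Gaussian latent trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional Q-learning recommends treatment from noisy measurements of a latent trajectory. A fitted regime accepts a record of any length, even one much longer than any in the study. We determine how much longer it can be when the treatment effect is an arbitrary bounded functional of the trajectory. A randomized study has $n$ subjects with $m$ visits each, and future patients have $M$ visits. We assume independent uniform visit times, Gaussian errors, and a Gaussian trajectory with unknown mean and covariance whose reproducing kernel Hilbert space is a Sobolev space of order $r>1/2$. As $M\to\infty$, the minimax regret vanishes if and only if

$$M=o\left(\min\{m^{2r+1},\ m\log n,\ (\log n)^{2r+1}\}\right).$$

One explicit estimator attains this threshold for all $M$. The exponent $2r+1$ requires normality of the whole trajectory. If normality is assumed only at every set of $m$ times, the threshold with unlimited data falls to order $m^{2r}$.

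## 1 Introduction

An individualized treatment regime (ITR) is estimated in one group of patients and used in another (Murphy, 2003; Qian and Murphy, 2011). Even when the groups are clinically alike, they may be monitored differently. A symptom recorded at a few visits in a trial may later be recorded daily by telephone.

Laber and Staicu (2018) proposed functional Q-learning for sparse and noisy longitudinal records. They model the outcome as a functional of a latent process and average that functional over the Gaussian conditional law of the process given the record. This average is defined for records of every length, although their theory concerns patients sampled as in the study. Under their linear model, two visits per subject identify the optimal regime for every length. For the nonparametric model of their Remark 3.5, it is unclear what short records say about long ones.

We ask how many visits a future patient may have before a study with $m$ visits per subject ceases to determine a nearly optimal regime. For Gaussian trajectories of Sobolev order $r$, uniform visit times, Gaussian errors and bounded outcomes, the answer is of order

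$$\Lambda=\min\{m^{2r+1},\ m\log n,\ (\log n)^{2r+1}\}.\tag{1}$$

The three terms come from identification, measurement error and the dimension of the trajectory, respectively. No smoothness of the treatment effect is needed. For an Ornstein–Uhlenbeck trajectory, a sufficiently large study with $m$ visits supports regimes that use $o(m^3)$ visits, and no more.

To our knowledge this question has not been studied. Yan and Yao (2026) obtain minimax prediction rates from sparse to dense designs, but for linear functionals. Nonparametric results for fully observed curves include Mas (2012) and Meister (2016). Adcock, Griebel and Maier (2024) characterize the approximation of Lipschitz maps under a Gaussian measure by weighted Hermite expansions, which we also use.

The closest results concern a scalar latent variable. With $m$ tosses of each of $n$ coins, the distribution of the biases can be learned to Wasserstein error $\max\{m^{-1},(m\log n)^{-1/2}\}$ when $m$ is at most a small power of $n$ (Tian, Kong and Valiant, 2017; Vinayak et al., 2019). The middle term of (1) is the analogue of their second rate, and of the logarithmic extrapolation range of Orlitsky, Suresh and Wu (2016). The other two terms depend on the functional structure.

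Section 2 defines the problem. Section 3 gives the estimator and the matching lower bound, and then examines the roles of normality and irregular visits. Section 4 discusses limitations. The paper is theoretical, and proofs are in the Supplemental Material.

## 2 Optimal ITRs under a change of visit schedule

Fix $r>1/2$ and a large constant $L$. Let $Y^*(a)$ be the potential outcome under treatment $a\in\{-1,1\}$. We make the following assumptions.

**(A1)** $Z$ is a continuous Gaussian process on $[0,1]$ with mean $\mu$ and covariance $G$. The reproducing kernel Hilbert space $\mathcal H$ of $G$ is the Sobolev space $H^r[0,1]$, with $L^{-1}\|h\|_{H^r}\le\|h\|_{\mathcal H}\le L\|h\|_{H^r}$, and $\|\mu\|_{H^r}\le L$.

**(A2)** A record of length $m$ is $\mathbf O_m=\{(T_j,W_j)\}_{j\le m}$, where $W_j=Z(T_j)+\sigma\epsilon_j$ and $L^{-1}\le\sigma\le L$. The $T_j$ are uniform on $[0,1]$, the $\epsilon_j$ are standard normal, and all are independent. Visits are thus indexed in random order.

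**(A3)** $|Y^*(a)|\le1$, $Y=Y^*(A)$ and $P(A=1)=1/2$. The treatment $A$, the sequence $(T_j,\epsilon_j)$ and the triple $\{Z,Y^*(-1),Y^*(1)\}$ are independent.

Assumption (A1) covers the Matérn processes with smoothness $r-1/2$, including the Ornstein–Uhlenbeck process at $r=1$. Write $\Theta$ for the set of permitted $\vartheta=(\mu,G,\sigma)$. The contrast

$$g(Z)=\tfrac12\mathbb E\{Y^*(1)-Y^*(-1)\mid Z\}$$

may be any measurable functional bounded by one.

The data are $n\ge3$ independent copies of $(\mathbf O_m,A,Y)$, with $m\ge2$. A future patient comes from the same population with a record $\mathbf O_M$. A regime $\pi$ maps this record into $[-1,1]$ and assigns treatment 1 with probability $(1+\pi)/2$. The optimal regime is the sign of $\mathbb E\{g(Z)\mid\mathbf O_M\}$, and the regret of $\pi$ is

$$\operatorname{Reg}_M(\pi)=\mathbb E\big|\mathbb E\{g(Z)\mid\mathbf O_M\}\big|-\mathbb E\{g(Z)\pi(\mathbf O_M)\}.$$

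A coin toss has regret at most one. Let $\mathcal R(n,m,M)$ be the minimax expected regret under (A1)–(A3), and let $\mathcal R_\vartheta(n,m,M)$ be its value when $\vartheta$ is fixed and known. Positive constants $c,C$ depend only on $r$ and $L$ and may change between occurrences.

## 3 Nonparametric functional Q-learning for longer records

### 3.1 Gaussian latent processes

The value of $\pi$ depends on $\pi$ only through $p_\pi(z)=\mathbb E\{\pi(\mathbf O_M)\mid Z=z\}$. By Pinsker's inequality,

$$|p_\pi(z)-p_\pi(z')|\le\sigma^{-1}\sqrt M\,\|z-z'\|_2.\tag{2}$$

It therefore suffices to construct features of a short record whose conditional means approximate every Lipschitz functional of $Z$.

We use Wick products (Janson, 1997, Chapters 3–4). The Wick product of $d$ centered, jointly Gaussian variables is their product minus its projection on the polynomials of degree less than $d$. This extends the classical Hermite correction for measurement error (Stefanski, 1989). Let $\xi$ be the linear isometry from $\mathcal H$ to centered Gaussian variables that sends $G_t=G(t,\cdot)$ to $Z(t)-\mu(t)$.

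Fix a tuning parameter $B$. Call the first $m_1=\lfloor m/2\rfloor$ visits *anchors* and the rest *probes*. Divide $[0,1]$ into $J$ equal cells, where $J=m_1$ if $B\ge m^2$ and $J=\lfloor m/\log^2m\rfloor$ otherwise. Let $\mathcal G$ be the event that the middle half of every cell contains at least $m_1/(4J)$ anchors. On $\mathcal G$, let $\bar h_j$ be the average of $h$ over these anchors in cell $j$, and put

$$\mathcal H_1=\{h\in\mathcal H:\bar h_1=\cdots=\bar h_J=0\},\qquad\mathcal H_0=\mathcal H_1^\perp.$$

In each of these spaces choose, measurably in the anchor times, an $\mathcal H$-orthonormal basis that is also orthogonal in $L^2[0,1]$. Denote the basis functions by $e_l$, and call $l$ *coarse* if $e_l\in\mathcal H_0$ and *fine* otherwise. Put $\nu_l=\|e_l\|_2^2$ and $\xi_l=\xi(e_l)$. The Hermite polynomials

$$H_\kappa(Z)=\prod_l\frac{\operatorname{He}_{\kappa_l}(\xi_l)}{\sqrt{\kappa_l!}}$$

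form an orthonormal basis of $L^2(P_Z)$. We retain the indices in $\mathcal K=\{\kappa:\sum_l\kappa_l/\nu_l\le B\}$.

A coarse score $\xi_l$ is a linear combination of the anchor averages of $Z-\mu$. Let $X_l$ be the same combination of the anchor averages of $W-\mu$. For a fine index $l$ and a probe $(T,W)$, put

$$X_l'=\frac{e_l(T)}{\nu_l}\Big\{W-\mu(T)-\sum_{k\text{ coarse}}X_ke_k(T)\Big\}.$$

Conditionally on the visit times, form the Wick product of $\kappa_l$ copies of $X_l$ for each coarse $l$ and $\kappa_l$ variables $X_l'$ for each fine $l$. Use a different probe for every fine factor. Divide by $(\prod_l\kappa_l!)^{1/2}$ and call the result $\widetilde H_\kappa$. The feature of a record is

$$\mathbf k(\mathbf O_m)=\frac{1_{\mathcal G}}{P(\mathcal G)}\sum_{\kappa\in\mathcal K}\widetilde H_\kappa(\mathbf O_m)\,H_\kappa\ \in L^2(P_Z).$$

The algorithm uses small constants $a,c_1>0$ chosen in the proof. If $\Lambda$ is below a fixed constant it tosses a coin. Otherwise it has three steps.

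**(EQ1)** Retain at most $\lceil(\log n)^{2r}\rceil$ visits per subject, which leaves $\Lambda$ unchanged. From $\lfloor n/2\rfloor$ subjects compute the moment estimator $\widehat\vartheta\in\Theta$ described in Section S.3.

**(EQ2)** Construct $\mathbf k$ under $\widehat\vartheta$ with $B=c_1\Lambda$. Let $\widehat g$ be the average of $AY\,\mathbf k\,1\{\|\mathbf k\|\le n^{2a}\}$ over the other subjects.

**(EQ3)** Let $\widehat\pi(\mathbf o)$ be the sign of $\mathbb E_{\widehat\vartheta}\{\widehat g(Z)\mid\mathbf O_M=\mathbf o\}$.

Only the last step involves $M$. It is the Gaussian averaging step of nonlinear functional Q-learning.

**Theorem 3.1.** *Under (A1)–(A3), for every $M\ge1$,*

$$\mathbb E\operatorname{Reg}_M(\widehat\pi)\le C\sqrt{M/\Lambda}.$$

**Theorem 3.2.** *Under (A1)–(A3), for every $\vartheta\in\Theta$ and every $M\ge C\Lambda^{2r/(2r+1)}$,*

$$\mathcal R_\vartheta(n,m,M)\ge c\exp(-C\Lambda/M).$$

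If $M\to\infty$ and $\Lambda/M$ stays bounded, the condition of Theorem 3.2 eventually holds. Passing to subsequences gives the threshold.

**Corollary 3.3.** *Assume (A1)–(A3). Along any sequence of $(n,m,M)$ with $M\to\infty$, we have $\mathcal R(n,m,M)\to0$ if and only if $M/\Lambda\to0$. The same holds for $\mathcal R_\vartheta$ at each $\vartheta\in\Theta$.*

Knowing the mean and covariance therefore does not move the threshold. The three cases are as follows.

| Visits in the study | Threshold for $M$ | Obstacle |
|---|---|---|
| $m\le(\log n)^{1/(2r)}$ | $m^{2r+1}$ | Some contrasts have no effect on the law of the data |
| $(\log n)^{1/(2r)}\le m\le(\log n)^{2r}$ | $m\log n$ | Measurement error hides oscillating contrasts |
| $m\ge(\log n)^{2r}$ | $(\log n)^{2r+1}$ | There are too few subjects, even with complete trajectories |

### 3.2 Unlimited data and partial normality

Write $n=\infty$ when the regime may depend on the exact law of $(\mathbf O_m,A,Y)$. In this case we can also determine how fast the regret decays below the threshold.

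**Theorem 3.4.** *Assume (A1)–(A3) with $r\ge1$. For $M\ge Cm^{2r}$,*

$$c\exp(-Cm^{2r+1}/M)\le\mathcal R(\infty,m,M)\le C\exp(-cm^{2r+1}/M).$$

The proof explains the exponent. The anchors identify arbitrary dependence on the coarse scores, and the probes identify its interactions with up to $m/2$ fine factors. An unidentified contrast thus has fine degree above $m/2$. A record of length $M$ attenuates each fine factor by at least a fraction of order $m^{2r}/M$, and these attenuations multiply.

The study can check normality at no more than $m$ times jointly. For fixed $\vartheta\in\Theta$, consider the weaker assumption

**(A1′)** $Z$ has continuous paths, and its values at any $m$ times have the Gaussian law specified by $\mu$ and $G$.

Write $\mathcal R'_\vartheta$ for the minimax regret under (A1′), (A2) and (A3).

**Theorem 3.5.** *Let $r>1/2$, $\vartheta\in\Theta$ and $m\to\infty$. If $M\le cm^{2r}$, then $\mathcal R'_\vartheta(\infty,m,M)\to0$. For every $M$,*

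$$\mathcal R'_\vartheta(\infty,m,M)\ge1-Cm^{2r}/M-o(1).$$

For $m^{2r}\ll M\ll m^{2r+1}$, unlimited data give a nearly optimal regime under (A1). Under (A1′), they give asymptotically no better guarantee than a coin toss. The law of a study record is the same under both assumptions.

**Remark 3.6.** Irregular visits are also necessary for the exponent $2r+1$. Suppose that (A1) holds but all study subjects are seen at the same $m$ times. Then, for any choice of these times and any $n$, the minimax regret is at least $c$ whenever $M\ge Cm^{2r}$. Section S.4 gives the proof.

## 4 Discussion

Under (A1)–(A3), functional Q-learning can extrapolate to longer records without an outcome model, and (1) gives the exact order of its range. Irregular visits and the untestable part of normality are both needed for the first term of (1). Reaching that term requires $\log n$ of order $m^{2r}$. For smaller studies the permitted ratio $M/m$ is at most logarithmic in $n$, so extrapolation beyond it must rest on assumptions about the outcome.

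We have not treated baseline covariates, informative visit times or unknown $r$, and we have not optimized constants. For finite $n$ our bounds agree on the threshold but not on the speed at which regret vanishes below it. That speed remains open.

## References

Adcock, B., Griebel, M., and Maier, G. "The sample complexity of learning Lipschitz operators with respect to Gaussian measures." arXiv:2410.23440 (2024).

Alon, N., Babai, L., and Itai, A. "A fast and simple randomized parallel algorithm for the maximal independent set problem." *Journal of Algorithms*, 7:567–583 (1986).

Dupont, T. and Scott, R. "Polynomial approximation of functions in Sobolev spaces." *Mathematics of Computation*, 34:441–463 (1980).

Edmunds, D. E. and Triebel, H. *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge University Press (1996).

Janson, S. *Gaussian Hilbert Spaces*. Cambridge University Press (1997).

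Laber, E. B. and Staicu, A.-M. "Functional feature construction for individualized treatment regimes." *Journal of the American Statistical Association*, 113:1219–1227 (2018).

Mas, A. "Lower bound in regression for functional data by representation of small ball probabilities." *Electronic Journal of Statistics*, 6:1745–1778 (2012).

Meister, A. "Optimal classification and nonparametric regression for functional data." *Bernoulli*, 22:1729–1744 (2016).

Murphy, S. A. "Optimal dynamic treatment regimes." *Journal of the Royal Statistical Society, Series B*, 65:331–355 (2003).

Orlitsky, A., Suresh, A. T., and Wu, Y. "Optimal prediction of the number of unseen species." *Proceedings of the National Academy of Sciences*, 113:13283–13288 (2016).

Qian, M. and Murphy, S. A. "Performance guarantees for individualized treatment rules." *Annals of Statistics*, 39:1180–1210 (2011).

Stefanski, L. A. "Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models." *Communications in Statistics: Theory and Methods*, 18:4335–4358 (1989).

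Tian, K., Kong, W., and Valiant, G. "Learning populations of parameters." *Advances in Neural Information Processing Systems* (2017).

Vinayak, R. K., Kong, W., Valiant, G., and Kakade, S. M. "Maximum likelihood estimation for learning populations of parameters." *International Conference on Machine Learning* (2019).

Wu, Y. and Yang, P. "Optimal estimation of Gaussian mixtures via denoised method of moments." *Annals of Statistics*, 48:1981–2007 (2020).

Yan, S. and Yao, F. "Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality." arXiv:2608.25468 (2026).

## Supplemental Material

### S.1 Standard facts

For functions of time, unsubscripted norms and inner products are those of $\mathcal H$. Sobolev embedding gives $G(t,t)\le C$ and $\|G_t-G_s\|\le C|t-s|^\eta$, where $\eta=\min(r-1/2,1/2)$. Let $(\lambda_l,\phi_l)$ be the eigenpairs of $G$. The singular values of the embedding $H^r\to L^2$ are of order $l^{-r}$ (Edmunds and Triebel, 1996), so $\lambda_l\asymp l^{-2r}$.

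On an interval $I$, every $h\in H^r$ is within $C|I|^{r-1/2}|h|_{r,I}$ in supremum norm of a polynomial of degree less than $\lceil r\rceil$ (Dupont and Scott, 1980, with Sobolev embedding). Here $|h|_{r,I}$ is the Sobolev seminorm, whose square is superadditive over disjoint intervals.

Let $I_1,\dots,I_J$ be equal cells, with $J\ge2\lceil r\rceil$. For any $t_j\in I_j$,

$$J\|h\|_2^2\le\sum_j\sup_{I_j}h^2\le C\Big\{\sum_jh(t_j)^2+J^{1-2r}\|h\|^2\Big\}.\tag{S1}$$

To see this, apply the polynomial approximation on blocks of between $2\lceil r\rceil$ and $4\lceil r\rceil$ cells. On each block, bound the polynomial by its values at the separated points $t_j$ in alternate cells.

Fix a smooth $\psi$ supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Put $\psi_j(t)=J^{1/2-r}\psi(Jt-j+1)$. Then

$$\|\psi_j\|_2^2\asymp J^{-2r},\qquad\Big\|\sum_jx_j\psi_j\Big\|^2\asymp\sum_jx_j^2.\tag{S2}$$

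In the second relation, the lower bound follows from scaling and superadditivity. The upper bound follows by interpolation between $L^2$ and $H^{\lceil r\rceil}$.

We use three properties of Wick products (Janson, 1997).

* They are multilinear.
* Conditioning on a jointly Gaussian family replaces each factor by its conditional expectation.
* Appending a factor $X$ to a Wick product of degree $d$ multiplies its second moment by at most $(d+1)\mathbb EX^2$.

### S.2 The features

**Lemma S.1.** *If $m$ is large enough and $1\le B\le cm^{2r+1}$, then $\mathbf k$ is well defined and*

$$\mathbb E\|\mathbf k\|^2\le\exp\{C(B/m+B^{1/(2r+1)})\}.$$

*For every $\ell$-Lipschitz functional $p$ on $L^2[0,1]$,*

$$\mathbb E\big[\mathbb E\{\langle\mathbf k,p\rangle\mid Z\}-p(Z)\big]^2\le2\ell^2/B.$$

*Proof.* **Number of probes.** A function in $\mathcal H_1$ vanishes somewhere in each cell. By (S1), $\nu_l\le CJ^{-2r}$ for fine $l$. Hence each $\kappa\in\mathcal K$ has $d\le CBJ^{-2r}$ fine factors.

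If $B\ge m^2$, then $d\le m/2$ by the choice of $c$. Otherwise $d\le Cm^{2-2r}\log^{4r}m\le m/2$ for large $m$. In both cases $2r>1$ gives

$$d\log m\le CB/m.\tag{S3}$$

**Conditional means.** Fix anchor times in $\mathcal G$, and let $P_1$ be the projection on $\mathcal H_1$. Given $Z$ and all visit times, $X_l$ has mean $\xi_l$ and $X'_l$ has mean $\nu_l^{-1}e_l(T)\xi(P_1G_T)$. Taking inner products with the fine basis shows that

$$\nu_l^{-1}\int_0^1e_l(t)P_1G_t\,dt=e_l.$$

The probe times are independent, so multilinearity gives

$$\mathbb E(\widetilde H_\kappa\mid Z,\text{anchor times})=H_\kappa(Z).\tag{S4}$$

This identity holds for every $\kappa$ with at most $m/2$ fine factors.

**Approximation.** Regard $p(\mu+\sum_l\xi_le_l)$ as a function of the scores, with Hermite coefficients $p_\kappa$. Then $\sum_\kappa\kappa_lp_\kappa^2=\mathbb E(\partial_lp)^2$. Within each of the two groups, the functions $e_l/\sqrt{\nu_l}$ are orthonormal in $L^2$. The sum of $\nu_l^{-1}\mathbb E(\partial_lp)^2$ over either group is therefore at most $\ell^2$. It follows that $\sum_{\kappa\notin\mathcal K}p_\kappa^2\le2\ell^2/B$. Averaging over the anchor times, using (S4) and Jensen's inequality, proves the second assertion.

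**Second moments.** Let $n_j$ be the number of anchors used in cell $j$. Define $\mathsf N$ on $\mathcal H_0$ by $\langle\mathsf Nh,h\rangle=\sigma^{-2}\sum_jn_j\bar h_j^2$. The coarse error vector $(X_l-\xi_l)$ is independent of $Z$ and has covariance $\mathsf N^{-1}$.

An element $h\in\mathcal H_0$ has the smallest norm among functions with its anchor averages. Comparing it with $J^{r-1/2}\sum_j\bar h_j\psi_j$ gives $\|h\|^2\le CJ^{2r-1}\sum_j\bar h_j^2$. Also, $h$ takes the value $\bar h_j$ somewhere in cell $j$, so (S1) gives $\|h\|_2^2\le CJ^{-1}\sum_j\bar h_j^2$. Since $n_j\ge cm/J$,

$$\mathsf N^{-1}\preceq\operatorname{diag}\{C/(m\nu_l)\},\qquad\|\mathsf N^{-1}\|\le Cm^{2r}.$$

Add independent Gaussian noise to $(X_l)$ so that its error covariance equals this diagonal bound. The original Wick product is a conditional expectation of the new one. The normalized coarse part of $\widetilde H_\kappa$ therefore has second moment at most

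$$\prod_{l\text{ coarse}}\{1+C/(m\nu_l)\}^{\kappa_l}\le e^{CB/m}.$$

Given the times, a fine factor has variance at most $Cm^{2r}e_l(T)^2/\nu_l^2$, because $\sum_ke_k(T)^2=G(T,T)\le C$. The integral of this bound over $T$ is at most $Cm^{2r}B$. The total degree is at most $B\max_l\nu_l\le CB$. After integration over its own probe time, each fine factor thus multiplies the bound by at most $Cm^{2r}B^2\le m^C$. By (S3),

$$\mathbb E(\widetilde H_\kappa^2\mid\text{anchor times})\le e^{CB/m}.$$

**Number of terms.** By the min–max principle, the $l$th largest $\nu$ in either group is at most $\lambda_l$. For every $\tau>0$, comparison of a sum with an integral gives

$$|\mathcal K|\le e^{\tau B}\prod_l(1-e^{-\tau/\lambda_l})^{-2}\le\exp(\tau B+C\tau^{-1/(2r)}).$$

Taking $\tau=B^{-2r/(2r+1)}$ yields $|\mathcal K|\le\exp(CB^{1/(2r+1)})$.

Finally, if $B\ge m^2$, then $P(\mathcal G)=J!/(2J)^J\ge e^{-m}\ge e^{-B/m}$. Otherwise Chernoff's bound gives $P(\mathcal G)\ge1-Je^{-m_1/(16J)}\ge1/2$. Multiplying the bounds on $1/P(\mathcal G)$, $|\mathcal K|$ and the second moments proves the first assertion. ∎

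### S.3 Proof of Theorem 3.1

We may assume that $\Lambda$ exceeds a large constant, so that $m$ and $n$ are large. After (EQ1), $m\le\lceil(\log n)^{2r}\rceil$.

**The pilot estimator.** Using two visits per subject and the known uniform design, estimate $\mu(t)$ and $\mathbb E\{Z(s)Z(t)\}$ by histograms with $D_0$ bins per axis. Estimate $\mathbb EW_1^2$ by a sample mean. The expected supremum errors are at most $C(D_0^{-\eta}+D_0^2n^{-1/2})$.

Take $D_0$ to be a small power of $n$, and choose $\widehat\vartheta\in\Theta$ whose three moments are within $1/n$ of the closest fit in supremum norm. Then, for some $\Delta>0$,

$$\delta=\|\widehat\mu-\mu\|_\infty+\|\widehat G-G\|_\infty+|\widehat\sigma^2-\sigma^2|\quad\text{satisfies}\quad\mathbb E\delta\le Cn^{-\Delta}.$$

Condition on $\widehat\vartheta$. Inner products involving $\mathbf k$ now refer to the fitted law of $Z$. Put $b=n^a$ and $\mathbf k^\circ=\mathbf k1\{\|\mathbf k\|\le b^2\}$. Given $a$, choose $c_1$ so small that Lemma S.1 applies and gives $\mathbb E_{\widehat\vartheta}\|\mathbf k\|^2\le b$. This is possible by (1). It follows that $\mathbb E_{\widehat\vartheta}\|\mathbf k-\mathbf k^\circ\|\le1/b$.

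**Reduction to a bias bound.** Let $\widehat p_\pi$ be $p_\pi$ computed with $\widehat\sigma$. The rule $\widehat\pi$ maximizes $\langle\widehat g,\widehat p_\pi\rangle$, so

$$\operatorname{Reg}_M(\widehat\pi)\le2\sup_\pi\big|\langle\widehat g,\widehat p_\pi\rangle-\mathbb E\{g(Z)p_\pi(Z)\}\big|.$$

We have $|\widehat p_\pi|\le1$ and $\mathbb E\|\widehat g-\mathbb E\widehat g\|\le Cb^2/\sqrt n$. Pinsker's inequality gives $\|\widehat p_\pi-p_\pi\|_\infty\le C\sqrt M\delta$.

Fix $\pi$, and write $p=\widehat p_\pi$ and $\Phi(\mathbf O_m)=\langle\mathbf k^\circ,p\rangle$, so that $|\Phi|\le b^2$. By (A3), $\mathbb E(AY\Phi)=\mathbb E\{g(Z)\Phi\}$. It remains to bound

$$e(\vartheta)=\mathbb E_\vartheta\big|\mathbb E_\vartheta(\Phi\mid Z)-p(Z)\big|$$

uniformly in $\pi$. At the fitted parameter, Lemma S.1 and (2) give $e(\widehat\vartheta)\le C\sqrt{M/B}+1/b$.

**Transfer to the true parameter.** The true and fitted laws of $Z$ may be singular, so we compare finite noisy versions. Generate $N=\lceil b^6\rceil$ conditionally independent records $\mathbf O_m^{(i)}$ of one trajectory. Let $Z^\flat$ be the step function on $D=\lceil b^{1/\eta}\rceil$ equal cells with values $Z(j/D)+b^{-1}\epsilon'_j$, where the $\epsilon_j'$ are new standard normal variables. Put

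$$F=\Big|N^{-1}\sum_{i\le N}\Phi(\mathbf O_m^{(i)})-p(Z^\flat)\Big|\le2b^2.$$

Under either parameter, $\mathbb E\|Z^\flat-Z\|_2\le C/b$. Hence $\mathbb EF$ differs from the corresponding value of $e$ by at most $b^2/\sqrt N+C\sqrt M/b\le C\sqrt M/b$.

Given the times, $F$ is a function of a Gaussian vector of dimension $Nm+D$. Under both parameters its covariance is at least $cb^{-2}I$. Its means and covariance entries differ between the parameters by at most $\delta$. The Gaussian Kullback–Leibler formula and Pinsker's inequality bound the total variation distance by $Cb^2(Nm+D)\delta$. Thus

$$e(\vartheta)\le C\big\{\sqrt{M/B}+\sqrt M/b+b^4(Nm+D)\delta\big\}.$$

Choose $a$ so small that $b^4(Nm+D)n^{-\Delta}$ and $b^2/\sqrt n$ are $O(1/b)$. Since $\Lambda\le(\log n)^{2r+1}$, we have $1/b\le C/\sqrt\Lambda$. Averaging over $\widehat\vartheta$ completes the proof. ∎

### S.4 Proofs of Theorem 3.2 and Remark 3.6

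As $\vartheta$ is known, take $\mu=0$. Given $g$, let $U\in\{-1,1\}$ have conditional mean $g(Z)$, and set $Y^*(a)=aU$. For a real or complex functional $u$, write $v_M(u)=\mathbb E|\mathbb E(u\mid\mathbf O_M)|$.

The regrets of any regime under $g$ and $-g$ are nonnegative and sum to $2v_M(g)$. The two data laws are within total variation distance $nv_m(g)$. Therefore

$$\mathcal R_\vartheta(n,m,M)\ge v_M(g)\{1-nv_m(g)\}.\tag{S5}$$

For complex $u$, its real or imaginary part retains at least half of $v_M(u)$, and neither part has larger $v_m$.

The statistic $M^{-1}\sum_j\beta(T_j)W_j$ predicts $\int\beta Z$ with mean squared error at most $C\|\beta\|_2^2/M$. Conditional normality and Jensen's inequality give

$$\mathbb E\operatorname{Var}\Big(\int\beta Z\,\Big|\,\mathbf O_M\Big)\le\frac{C\|\beta\|_2^2}M,\qquad v_M\big(e^{i\int\beta Z}\big)\ge e^{-C\|\beta\|_2^2/M}.\tag{S6}$$

**Case 1: $\Lambda=m^{2r+1}$.** Let $J=Km$, where $K$ is a large integer constant. Write $[J]=\{1,\dots,J\}$ and $\psi_S=\sum_{j\in S}\psi_j$. Put

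$$\beta=\sum_j\frac{\langle\psi_{[J]},\psi_j\rangle}{\|\psi_j\|_2^2}\psi_j,\qquad f=\int\beta(t)G_t\,dt.$$

Then $\xi(f)=\int\beta Z$, and (S2) gives $\|\beta\|_2^2\le CJ^{2r+1}$. Since $\langle f,\psi_j\rangle=\int\beta\psi_j$, the function $f_0=f-\psi_{[J]}$ is orthogonal to every $\psi_j$.

Define $\mathcal E(h)=\exp\{i\xi(h)+\|h\|^2/2\}$ and

$$u_S=e^{-\|f\|^2/2}\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\mathcal E(f_0+\psi_{S'}),\qquad u=\sum_{|S|>m}u_S.$$

Take $h'=\sum_{k\le m}x_kG_{t_k}$. We have $\mathbb E\{\mathcal E(h)e^{-i\xi(h')}\}=\exp(\langle h,h'\rangle-\|h'\|^2/2)$. Hence $\mathbb E\{u_Se^{-i\xi(h')}\}$ is a multiple of

$$\prod_{j\in S}\Big[\exp\Big\{\sum_{k\le m}x_k\psi_j(t_k)\Big\}-1\Big].$$

If $|S|>m$, some cell in $S$ contains none of the $t_k$, so the product vanishes. By uniqueness of Fourier transforms, $\mathbb E\{u\mid Z(t_1),\dots,Z(t_m)\}=0$ for all times. Thus $v_m(u)=0$.

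Inclusion–exclusion gives $\sum_Su_S=e^{i\xi(f)}$. By the orthogonality of $f_0$, the term indexed by $S'$ has modulus $\exp\{(\|\psi_{S'}\|^2-\|\psi_{[J]}\|^2)/2\}$. There are at most $(eK)^m$ sets with $|S|\le m$, so (S2) yields

$$|u-e^{i\xi(f)}|\le(2eK)^me^{(C-cK)m}\le e^{-m}$$

for large $K$. Consequently $|u|\le2$ and $v_M(u)\ge e^{-C\Lambda/M}-e^{-m}$. The condition on $M$ makes the first term at least $e^{-m/2}$. Apply (S5) to the real or imaginary part of $u/2$. The two data laws coincide, so this bound also holds for $n=\infty$.

**Case 2: $\Lambda=m\log n$.** The posterior precision form on $\mathcal H$ is $\|h\|^2+\sigma^{-2}\sum_jh(T_j)^2$. Cauchy–Schwarz with $h\equiv1$ gives

$$\operatorname{Var}\Big(\int Z\,\Big|\,\mathbf O_m\Big)\ge(\|1\|^2+m/\sigma^2)^{-1}\ge c/m.$$

For $u=\exp(i\omega\int Z)$ with $\omega^2=Cm\log n$, it follows that $v_m(u)\le1/(2n)$. Now apply (S5) and (S6).

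**Case 3: $\Lambda=(\log n)^{2r+1}$.** Let $J=\lceil20\log n\rceil$, and let $x(Z)\in\mathbb R^J$ contain the first $J$ standardized principal component scores. Let $F$ be an independent centered Gaussian field with covariance $\rho(x,x')=e^{-|x-x'|^2/2}$. Use the prior $g(Z)=\sin F\{x(Z)\}$. Then

$$\mathbb E\{\sin F(x)\sin F(x')\}=e^{-1}\sinh\rho(x,x')\ge e^{-1}\rho(x,x').$$

Let $Z'$ be a conditionally independent copy of $Z$ given $\mathbf O_M$. By (S6), $\mathbb E|x(Z)-x(Z')|^2\le CM^{-1}\sum_{l\le J}\lambda_l^{-1}\le C\Lambda/M$. Since $|g|\le1$, Jensen's inequality gives

$$\mathbb E_Fv_M(g)\ge\mathbb E_F\mathbb E\big[\{\mathbb E(g\mid\mathbf O_M)\}^2\big]\ge e^{-1}e^{-C\Lambda/M}.\tag{S7}$$

To bound the prior mean of $\mathbb E(g\widehat\pi)$ for an arbitrary estimator $\widehat\pi$, reveal the study trajectories, the values $F(x_i)$ at their scores, and the new trajectory, with score $x$. The data carry no further information about $F$.

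For independent scores, $\mathbb E\rho^2=5^{-J/2}\le n^{-16}$. By Markov's inequality, outside an event of probability $4n^{-14}$ the matrix $\{\rho(x_i,x_j)\}$ is within $1/2$ of the identity in Frobenius norm. Outside that event, the posterior mean of $F(x)$ has conditional second moment at most $2\sum_i\rho(x,x_i)^2$.

Every Gaussian variable $X$ satisfies $|\mathbb E\sin X|\le|\mathbb EX|$. The prior mean of $\mathbb E(g\widehat\pi)$ is therefore at most $4n^{-14}+(2n^{-15})^{1/2}\le n^{-3}$. The condition on $M$ makes the right side of (S7) at least $1/(en)\ge2n^{-3}$. Subtracting proves Theorem 3.2. ∎

**Proof of Remark 3.6.** Choose $\beta\in\operatorname{span}(\phi_1,\dots,\phi_{m+1})$ so that $\int\beta Z$ has variance one and is uncorrelated with $Z$ at the $m$ common times. Then $\|\beta\|_2^2\le\lambda_{m+1}^{-1}\le Cm^{2r}$. The contrasts $\pm g$, with $g=\sin\int\beta Z$, give the same data law. By (S6), $v_M(g)\ge\mathbb E|g|-C(m^{2r}/M)^{1/2}$, and the argument for (S5) applies. ∎

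### S.5 Proof of Theorem 3.4

The lower bound is Case 1 above. For the upper bound we may take $m$ large, since $m^{2r+1}/M\le m$.

The data law determines $\vartheta$. Use the optimal regime for any contrast $g'$ compatible with that law. Its regret is at most $2v_M(u)$, where $u=g-g'$ satisfies $|u|\le2$ and $\mathbb E(u\mid\mathbf O_m)=0$.

Take $J=m_1$. By (S4), for almost every anchor configuration in $\mathcal G$, the functional $u$ is orthogonal to all $H_\kappa$ of fine degree at most $m/2$. Fix one such configuration.

Let $n_*$ be the largest number of the $M$ new times $\mathbf T$ in one cell. By (S1) and Chernoff's bound,

$$s:=\sup_{h\in\mathcal H_1,\ \|h\|=1}\sigma^{-2}\sum_{j\le M}h(T_j)^2\le Cn_*J^{1-2r},\qquad P(n_*>2M/J)\le Je^{-M/(3J)}.\tag{S8}$$

Condition on $\mathbf T$ and add the coarse scores to the record. This can only increase the second moment of the conditional mean of $u$. Conditional expectation now fixes the coarse scores and acts on the fine scores with norm $\{s/(1+s)\}^{1/2}$. On terms of fine degree $d$ it acts by the $d$th tensor power, and different degrees have orthogonal images. Therefore

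$$\mathbb E\big[\{\mathbb E(u\mid\mathbf O_M)\}^2\mid\mathbf T\big]\le4\{s/(1+s)\}^{m/2}.$$

When $n_*\le2M/J$, we have $s\le CM/m^{2r}$, so the right side is at most $4e^{-cm^{2r+1}/M}$. Since $r\ge1$, the exceptional probability in (S8) is at most $Ce^{-cm}\le Ce^{-cm^{2r+1}/M}$. ∎

### S.6 Proof of Theorem 3.5

Again take $\mu=0$.

**Upper bound.** We use a conditional form of moment matching for Gaussian mixtures (compare Wu and Yang, 2020). It suffices to show that two models with the same data law give values of $\mathbb E(g\pi)$ that differ by $o(1)$, uniformly in the models and in $\pi$. A regime may ignore visits, so take $M=\lfloor cm^{2r}\rfloor$.

Dividing by the characteristic function of the errors shows that the data law determines $\mathbb E[g(Z)\exp\{i\sum_{k\le m}x_kZ(t_k)\}]$ for almost all times. By continuity it does so for all times. It therefore determines the integral of $g$ against any integrable function of $m$ values of $Z$.

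Let $J=m_1$, and let $d$ be the largest even integer not exceeding $m/2$. Write $Z=Z_0+R$, where $Z_0$ is the best linear predictor from the $J$ cell midpoints. Given the new times $\mathbf T$, put $q(y)=\mathbb E\pi(\mathbf T,y+\sigma\epsilon)$ for $y\in\mathbb R^M$. Differentiating the Gaussian density bounds the $d$th derivative of $q$ in direction $y'$ by $\sqrt{d!}\,(|y'|/\sigma)^d$.

Expand $q\{Z(\mathbf T)\}$ about $Z_0(\mathbf T)$ to order $d-1$. Each monomial depends on at most $J+d\le m$ values of $Z$, so its integral against $g$ is the same in both models. The remainder is at most $|R(\mathbf T)|^d/(\sigma^d\sqrt{d!})$. Its expectation also involves at most $m$ values at a time, so it may be computed under the Gaussian law.

Let $\Sigma$ be the covariance of $R(\mathbf T)$. Apply (S1) and (S8) with the midpoints as anchors. When $n_*\le2M/J$, the Gaussian moment inequality gives

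$$\{\mathbb E|R(\mathbf T)|^d\}^{2/d}\le C(\operatorname{tr}\Sigma+d\|\Sigma\|)\le C(M+dn_*)J^{1-2r}\le CMm^{1-2r}.$$

The expected remainder is then at most $(CM/m^{2r})^{d/2}\le2^{-d}$, for small $c$. The exceptional probability in (S8) tends to zero because $2r>1$.

**Lower bound.** Let $J=Km$. By (S2), the kernel $G-c_2^2\sum_j\psi_j\otimes\psi_j$ is a covariance for some $c_2>0$ independent of $J$. The Gaussian process can thus be written as

$$Z=Z_1+c_2\sum_j\zeta_j\psi_j,$$

where the $\zeta_j$ are independent standard normal variables and $Z_1$ is an independent continuous Gaussian process.

We alter the signs of the $\zeta_j$ by the usual linear construction of limited independence (Alon, Babai and Itai, 1986). Choose $k$ with $(eK)^m<2^k\le2(eK)^m$. By a union bound, there is a binary $k\times J$ matrix in which any $m$ columns are linearly independent. A uniform element of its row space, coded by signs, is uniform on any $m$ coordinates. Call its support $\mathcal C$.

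Replace the signs of the $\zeta_j$ by an independent draw of this vector. The resulting law $P_1$ agrees with the Gaussian law $P_0$ at every $m$ times, because these times meet at most $m$ of the supports of the $\psi_j$.

We next distinguish $P_0$ from $P_1$ using $M$ visits. Choose a bounded $\widetilde\psi$ supported on $[0,1]$, orthogonal to the polynomials of degree less than $\lceil r\rceil$, with $\int\widetilde\psi\psi=1$. Put $\beta_j(t)=J^{r+1/2}\widetilde\psi(Jt-j+1)$. Then $\int\beta_j\psi_l=1\{j=l\}$ and $\|\beta_j\|_2^2\le CJ^{2r}$. The polynomial approximation in Section S.1 gives $\sum_j(\int\beta_jh)^2\le C\|h\|^2$. Hence $V=(\int\beta_jZ)_j$ has covariance at most $CI$ under $P_0$, and so does $(\int\beta_jZ_1)_j$.

Consider $\tau(V)=J^{-1}\max_{x\in\mathcal C}x^\top V$. For a large constant $K$,

$$P_0\{\tau(V)>c_2/4\}\le2(eK)^me^{-cKm}\to0.$$

Under $P_1$, taking $x$ to be the true sign vector gives

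$$\tau(V)\ge c_2J^{-1}\sum_j|\zeta_j|+O_p(J^{-1/2}),$$

which exceeds $3c_2/4$ with probability tending to one.

Estimate $V_j$ by $\widehat V_j=M^{-1}\sum_i\beta_j(T_i)W_i$. Under both laws,

$$\mathbb E\{\tau(\widehat V)-\tau(V)\}^2\le J^{-1}\mathbb E|\widehat V-V|^2\le Cm^{2r}/M.$$

Thresholding $\tau(\widehat V)$ at $c_2/2$ shows that the two laws of $\mathbf O_M$ are at total variation distance at least $1-Cm^{2r}/M-o(1)$.

Finally, let $U$ be a fair sign. Draw $Z$ from $P_0$ if $U=1$ and from $P_1$ otherwise. The two models $Y^*(a)=\pm aU$ satisfy (A1′) and have the same data law. Their contrasts are $\pm g$, where $g=\mathbb E(U\mid Z)$, and $v_M(g)$ equals the total variation distance just bounded. The argument for (S5) completes the proof. ∎
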